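\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{{\mathcal C}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\cor}{{\rm cor}}
\newcommand{\vi}{{\rm vi}}
\newcommand{\cvd}{{\rm cvd}}
\newcommand{\inn}{{\rm in}}
\newcommand{\out}{{\rm out}}
\newcommand{\ready}{{\sf ready}}
\newcommand{\wait}{{\sf wait}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Dichotomy for Node Kayles Parameterized by Deletion Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Node Kayles, two players take turns adding a vertex to an independent set of a graph, and the last one to move wins.
Kobayashi showed that the winner can be found in $3^k n^{O(1)}$ time if deleting $k$ vertices leaves an edgeless graph.
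We classify all hereditary classes that could replace the edgeless graphs in this statement.
If a hereditary class misses some matching and some thin spider (a clique with a pendant vertex at each vertex), then graphs that are $k$ deletions away from it can be solved in $3^k n^{O(1)}$ time.
For every other hereditary class, the problem is PSPACE-hard already for $k = O(\log n)$, and, assuming that some linear-space language requires exponential time, it is not fixed-parameter tractable.
Under the same assumption, the optimal running time is $n^{2^{\Theta(k)}}$ for distance $k$ to maximum degree one, $n^{2^{\Theta(k^2)}}$ for vertex integrity $k$, and $n^{2^{2^{\Theta(k)}}}$ for cluster vertex deletion number $k$.
\end{abstract}

%=====================================================
\section{Introduction}\label{sec:intro}

{\em Node Kayles} is played by two players on an undirected graph.
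A move deletes a vertex together with its neighbors, and a player who faces the empty graph loses.
We write {\sc Node Kayles} for the problem of deciding whether the first player has a winning strategy.
Schaefer~\cite{Sch78} proved that it is PSPACE-complete, and Bonnet~\cite{Bon26} recently proved the same for line graphs, where the game is called Arc Kayles.

The known algorithms work by listing positions.
Bodlaender and Kratsch~\cite{BK02} obtained polynomial time for graphs of bounded asteroidal number.
Bodlaender, Kratsch, and Timmer~\cite{BKT15} obtained $O(1.6031^n)$ time for all $n$-vertex graphs by counting the connected positions, called {\em K-sets}.
Hanaka et al.~\cite{HKOY24} obtained $2^{n/2}n^{O(1)}$ time for trees by identifying isomorphic positions.

A problem is {\em fixed-parameter tractable} for a parameter $k$ if it can be solved in $f(k)n^{O(1)}$ time for a computable function $f$.
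With the number of moves as the parameter, {\sc Node Kayles} is AW[$*$]-complete~\cite{ADF95}.
Kobayashi~\cite{Kob20} turned to structural parameters.
By counting K-sets, he proved fixed-parameter tractability for the vertex cover number $\tau$, with running time $3^{\tau}n^{O(1)}$, and for modular-width.
He asked which other parameters bound the number of K-sets.
He also observed that this number can be exponential at bounded treedepth, and cautioned that this is not a hardness result.
Two questions therefore remain: how far does counting K-sets go, and can a different algorithm go further?

In this paper, we address both questions for all deletion distances to hereditary classes.
For such a class $\CC$, let $\dist_\CC(G)$ be the least number of vertices whose deletion turns $G$ into a member of $\CC$.
The vertex cover number is the distance to edgeless graphs.
We prove the following dichotomy for $k = \dist_\CC(G)$ (Theorem~\ref{thm:dichotomy}).
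\begin{itemize}
  \item If $\CC$ misses some matching and some thin spider, then $G$ has at most $3^k n^{O(1)}$ K-sets, and {\sc Node Kayles} can be solved in $3^k n^{O(1)}$ time.
  \item Otherwise, the number of K-sets can be exponential for $k \le 1$, and {\sc Node Kayles} is PSPACE-hard for $k = O(\log n)$.
\end{itemize}
Hence, unless ${\rm P} = {\rm PSPACE}$, a $2^{O(k)}n^{O(1)}$-time algorithm exists exactly when counting K-sets provides one.
In the second case we also rule out $f(k)n^{O(1)}$ time for every $f$, under the hypothesis that some language in linear space requires exponential time.
In particular, under this hypothesis, the tractability for vertex cover is lost as soon as the components left after the deletion may have two vertices.

Two standard relaxations of the vertex cover number are {\em vertex integrity}~\cite{GHKKO22} and the {\em cluster vertex deletion number}~\cite{DK12}.
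Under the same hypothesis, we show that the optimal running times for them are $n^{2^{\Theta(k^2)}}$ and $n^{2^{2^{\Theta(k)}}}$, respectively, and that it is $n^{2^{\Theta(k)}}$ for the distance to maximum degree one (Theorem~\ref{thm:tight}).

We do not prove W[1]-hardness, and from the Exponential Time Hypothesis (ETH) we obtain a lower bound only for functions $f$ below a triple exponential.
The obstacle is that, for the three parameters just mentioned, an instance can be described by $g(k)\log n$ bits for some function $g$.
Theorem~\ref{thm:necessary} shows that a hypothesis about computations in linear space cannot be avoided.

The algorithmic half of the dichotomy is short.
It combines the tripartition argument of~\cite{Kob20} with a private-neighbor argument of the kind used by Belmonte and Vatshelle~\cite{BV13}.
The main work is the hardness half, where a small set of vertices has to enforce the rules of a long game without ever being touched.
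We store the state of that game in the differences between the numbers of small components of various kinds.
A player who sees an illegal state can start a race that compares two of these numbers.
Punishing illegal moves goes back to Schaefer~\cite{Sch78}, and moves at pendant vertices combined with a parity mechanism also appear in~\cite{Bon26}.
The game that we simulate is a limited-supply version of the heap games of Larsson and W\"astlund~\cite{LW13}, and we store a tape in counters as Minsky does~\cite{Min67}.

%=====================================================
\section{Preliminaries}\label{sec:preli}

Graphs are finite and simple, $n$ is the number of vertices, and logarithms are binary.
For an independent set $X$ of $G = (V,E)$, we let $N_G(X)$ be the set of vertices with a neighbor in $X$, and $N_G[X] = N_G(X) \cup X$.
A non-empty class of graphs is {\em hereditary} if it is closed under isomorphism and vertex deletion.

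We write $\mu(G)$ for the deletion distance to graphs of maximum degree at most one, and $\cvd(G)$ for the deletion distance to disjoint unions of cliques.
The vertex integrity $\vi(G)$ is the minimum, over $M \subseteq V$, of $|M|$ plus the number of vertices in a largest component of $G - M$.

\subsection{Positions and K-Sets}

During a play, a vertex is {\em alive} if neither it nor any of its neighbors has been chosen, and {\em dead} otherwise.
At the end, the chosen vertices form a maximal independent set, and the first player has won if and only if its size is odd.
We say that a move {\em wins} or {\em loses} according to the outcome for the player who makes it, under optimal play afterwards.

\begin{definition}[\cite{BKT15}]
  A {\em K-set} of $G$ is a non-empty set of the form $V \setminus N_G[X]$, with $X$ independent, that induces a connected graph.
  The number of K-sets is denoted by $\kappa(G)$.
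\end{definition}

\begin{lemma}[\cite{BKT15}]\label{lem:K-set}
  There is an algorithm that solves {\sc Node Kayles} on every graph $G$ in $\kappa(G)n^{O(1)}$ time.
\end{lemma}

\subsection{Complexity Assumptions}

By the sparsification lemma~\cite{IPZ01}, ETH implies that 3-SAT with a total of $v$ variables and clauses cannot be solved in $2^{o(v)}$ time.
Our other assumption is the analogous statement for linear space, where $m$ is the length of the input in bits.
\begin{quote}
  {\bf Hypothesis LS.} There are $\delta > 0$ and a language that can be decided in $O(m)$ space but not in $O(2^{\delta m})$ time.
\end{quote}
If ${\rm L} = {\rm P}$, then LS holds, by padding and the time hierarchy theorem.
So refuting LS would separate L from P.
We do not know whether ETH implies LS, because a sparse formula takes $\Theta(v \log v)$ bits to write down.

Our alternating Turing machines have one tape, and each configuration has at most two successors.
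We use two standard facts~\cite{CKS81}.
Every language in PSPACE is accepted by such a machine in polynomial time.
Every language in deterministic linear space is accepted by such a machine in polynomial time and, simultaneously, linear space.
For the latter, the machine repeatedly guesses the middle configuration of a computation and universally selects one half to verify, so it stores only three configurations and a counter.

%=====================================================
\section{Corona Number and K-Sets}\label{sec:corona}

We begin with the structure that separates the two sides of the dichotomy.

\begin{definition}
  A {\em corona of order $t$} is a graph on $2t$ vertices $x_1, \ldots, x_t, y_1, \ldots, y_t$ in which $y_i$ is the only neighbor of $x_i$ for every $i$.
  It is a {\em matching} if the $y_i$ form an independent set, and a {\em thin spider} if they form a clique.
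  The {\em corona number} $\cor(G)$ is the largest order of an induced corona in $G$.
\end{definition}

By Ramsey's theorem applied to the $y_i$, a hereditary class has bounded corona number if and only if it misses some matching and some thin spider.
Otherwise, it contains all matchings or all thin spiders.

\begin{theorem}\label{thm:ub}
  For every graph $G = (V,E)$ and every $M \subseteq V$, we have $\kappa(G) \le 3^{|M|}\, n\, (n+1)^{\cor(G - M)}$.
\end{theorem}

\begin{proof}
  A K-set $V \setminus N_G[X]$ is a component of $G - N_G(X)$.
  It therefore suffices to show that $N_G(X)$ takes at most $3^{|M|}(n+1)^{\cor(G - M)}$ values over all independent sets $X$.

  Let $G' = G - M$, and let $X' = \{x_1, \ldots, x_t\}$ be a minimal subset of $X \setminus M$ with $N_{G'}(X') = N_{G'}(X \setminus M)$.
  By minimality, each $x_i$ has a neighbor $y_i$ in $G'$ that is adjacent to no other vertex of $X'$.
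  As $X'$ is independent, these $2t$ vertices are distinct and induce a corona.
  Thus $t \le \cor(G')$.
  Now
  \[
    N_G(X) = (N_G(X) \cap M) \cup N_G(X \cap M) \cup N_{G'}(X').
  \]
  There are at most $3^{|M|}$ choices for the two disjoint sets $N_G(X) \cap M$ and $X \cap M$, and at most $(n+1)^{\cor(G')}$ choices for $X'$.
\end{proof}

Edgeless graphs have corona number zero, so this recovers the vertex cover bound of~\cite{Kob20} up to a factor of $n$.
The algorithm of Lemma~\ref{lem:K-set} does not need to know $M$.

\begin{lemma}\label{lem:many}
  If a hereditary class $\CC$ has unbounded corona number, then for every $t \ge 1$ there is a graph $G$ on $2t+1$ vertices with $\dist_\CC(G) \le 1$ and $\kappa(G) \ge 2^t$.
\end{lemma}

\begin{proof}
  Take a corona of order $t$ in $\CC$ and add a vertex adjacent to all the $y_i$.
  The sets $V \setminus N_G[X]$ for $X \subseteq \{x_1, \ldots, x_t\}$ are distinct K-sets.
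\end{proof}

These particular graphs, built on matchings or thin spiders, are easy to solve because of their symmetry.
The next two sections show that a few more added vertices make the game hard.

%=====================================================
\section{Card Games and Node Kayles}\label{sec:cards}

In this section, we simulate the following game by Node Kayles.
The size of the deletion set will depend only on the number of heaps.

\begin{definition}
  A {\em card game} has a set $H$ of at least two {\em heaps}, each initially holding zero or one token, and a finite set $D$ of {\em cards}.
  Each card $e$ has two disjoint sets $\inn(e), \out(e) \subseteq H$, and is written $\inn(e) \to \out(e)$; different cards may have the same sets.
  A move uses a previously unused card $e$ such that all heaps of $\inn(e)$ are non-empty.
  It removes a token from each heap of $\inn(e)$ and adds a token to each heap of $\out(e)$.
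  The players alternate, and a player with no move loses.
\end{definition}

The pairs $(h,\inn)$ and $(h,\out)$ with $h \in H$ are called {\em labels}.
A card $e$ {\em carries} $(h,\inn)$ if $h \in \inn(e)$, and $(h,\out)$ if $h \in \out(e)$.
The {\em width} of the game is the largest number of labels carried by a card.
For $U \subseteq D$, let $a_h(U)$ and $b_h(U)$ be the numbers of cards in $U$ that carry $(h,\inn)$ and $(h,\out)$, respectively.

A card game is {\em balanced} if, for every heap $h$, the initial size of $h$ is $a_h(D) - b_h(D) - 1$, and $(h,\out)$ is carried by a card that cannot be used in any play.
In a balanced game, the unused cards determine the heaps.
If $U$ is the set of unused cards at some moment of a play, then for every heap $h$,
\begin{equation}\label{eq:balance}
  \text{the size of $h$ is } a_h(U) - b_h(U) - 1, \qquad \text{and} \qquad b_h(U) \ge 1.
\end{equation}

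\begin{lemma}\label{lem:balance}
  A card game can be made balanced, without changing its plays, by adding two heaps and $O(|H|(|D|+1))$ cards that carry at most three labels each.
\end{lemma}

\begin{proof}
  Add two empty heaps $o_1$ and $o_2$.
  For every old heap $h$, add between $1$ and $|D|+3$ copies of each of the cards $\{o_1,h\} \to \{o_2\}$ and $\{o_1\} \to \{o_2,h\}$, so that $a_h - b_h$ takes the required value.
  For each card just added, add one card $\{o_2\} \to \{o_1\}$.
  Finally, add $\{o_1\} \to \emptyset$ and $\{o_2\} \to \emptyset$.
  Then $a_{o_i} - b_{o_i} = 1$ for $i = 1,2$.
  Old cards do not touch the new heaps, and every new card needs a token from one of them.
  Hence no new card can ever be used.
  Every label $(h,\out)$ is carried by a new card.
\end{proof}

\subsection{Construction}

Fix a balanced card game.
The graph will recognize the labels of a card in the following way.

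\begin{definition}
  An {\em address system} consists of a finite set $\Omega$, a set $A_\lambda \subseteq \Omega$ for each label $\lambda$, pairwise disjoint finite sets $Z_e$ for $e \in D$, and a proper subset $B_z \subsetneq \Omega$ for each $z \in Z = \bigcup_e Z_e$, such that
  \begin{itemize}
    \item[A1] $A_\lambda \cap A_{\lambda'} \neq \emptyset$ for all labels $\lambda$ and $\lambda'$, and
    \item[A2] a card $e$ carries $\lambda$ if and only if $A_\lambda \subseteq B_z$ for some $z \in Z_e$.
  \end{itemize}
\end{definition}

Fix an address system, and let $\ell = \lceil \log (2|H|) \rceil$.
For $s \in \{0,1\}$, write $\bar s = 1 - s$.
We construct a graph $G$.

For each card $e$, the graph has a clique $\{f_e\} \cup Z_e$, where $f_e$ is a new vertex with no other neighbors.
The edges between different sets $Z_e$ may be chosen arbitrarily.

The remaining vertices are grouped into {\em nodes}.
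A node of {\em weight} $1$ is a single vertex.
A node of weight $0$ is a pair of non-adjacent vertices with the same neighbors.
To {\em choose a node} means to choose the first of its vertices.
The second vertex, if there is one, is then isolated and will be chosen later.
There is a set $L$ of {\em left nodes} and a set $R$ of {\em right nodes}.
They are listed below, with $s \in \{0,1\}$, $1 \le i \le \ell$, and $\omega \in \Omega$.
\[
  \begin{array}{l|cccc}
    \text{left node} & g_s & c_s & t_s & m_{i,s} \\ \hline
    \text{weight} & s & \bar s & s & s
  \end{array}
  \qquad\qquad
  \begin{array}{l|cccc}
    \text{right node} & u_s & x_s & y_{s,\omega} & v_{i,s} \\ \hline
    \text{weight} & s & s & 1 & 1
  \end{array}
\]
Any two distinct nodes of $L \cup R$ are adjacent, with the following exceptions:
\begin{itemize}
  \item $g_0$ and $g_1$ are non-adjacent to all right nodes;
  \item $u_0$ and $u_1$ are non-adjacent to all left nodes;
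  \item $c_s$ is non-adjacent to $y_{s,\omega}$ for all $\omega$;
  \item $m_{i,s}$ is non-adjacent to $v_{i,0}$ and $v_{i,1}$.
\end{itemize}

Finally, there are a node $\rho$ and a {\em query} node $q_{h,p}$ for each $h \in H$ and $p \in \{0,1\}$.
All of these have weight $0$.
Number the queries from $0$ to $2|H|-1$, and let $\beta_1(q), \ldots, \beta_\ell(q)$ be the binary digits of the number of $q$.
Each function $\beta_i$ takes both values.
The following list gives all the remaining edges.
\begin{itemize}
  \item A vertex $z \in Z$ is adjacent to $u_0$, $u_1$, $x_0$, and to $y_{0,\omega}$ and $y_{1,\omega}$ for all $\omega \in B_z$.
  \item The node $\rho$ is adjacent to $u_0$, $u_1$, $t_0$, and $t_1$.
  \item The query $q = q_{h,p}$ is adjacent to $u_0$, $u_1$, $t_{\bar p}$, to $v_{i,1-\beta_i(q)}$ for all $i$, to $y_{p,\omega}$ for all $\omega \notin A_{(h,\inn)}$, and to $y_{\bar p,\omega}$ for all $\omega \notin A_{(h,\out)}$.
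\end{itemize}

Choosing $f_e$ stands for using the card $e$.
By choosing $q_{h,p}$, player $p$ accuses the opponent of having taken a token from the empty heap $h$.
The opponent will have to answer with $\rho$.
Then $p$ tries to remove all cards carrying $(h,\inn)$, the opponent tries to remove all cards carrying $(h,\out)$, and the player $s$ who finishes first wins by choosing $c_s$.

\subsection{Correctness}

A play chooses at most one left node and at most one right node.
Its {\em score} is the sum of the weights of the chosen nodes, modulo $2$.
A maximal independent set contains all or none of the vertices of each node, and exactly one vertex of each clique $\{f_e\} \cup Z_e$.
So the length of a play is congruent to $|D|$ plus the score.
We name the players $0$ and $1$, giving the first player the name $(|D|+1) \bmod 2$.
Then
\begin{center}
  \emph{player $s$ wins a play if and only if its score is $s$.}
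\end{center}

Call a position {\em open} if no left node, no right node, and no vertex of $Z$ has been chosen.
In an open position, all nodes $g_s$, $c_s$, $m_{i,s}$, and $x_s$ are alive, and a vertex of $Z_e$ is alive if and only if $f_e$ has not been chosen.

\begin{lemma}\label{lem:open}
  The following hold in every open position.
  \begin{itemize}
    \item[(a)] Choosing a right node, one of $g_0, g_1$, or a vertex of $Z$ loses.
    \item[(b)] Suppose that $u_0$ and $u_1$ are dead, and that for some $s$ the set $Y$ of alive nodes $y_{s,\omega}$ is non-empty.
    If player $\bar s$ is to move, then $c_s$ loses.
    If player $s$ is to move, then $c_s$ wins if and only if no alive vertex outside $L \cup R$ is adjacent to all of $Y$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (a) After a right node, the opponent can choose $g_0$ or $g_1$ and thereby fix the score at either value.
  After $g_0$ or $g_1$, the opponent does the same with $x_0$ or $x_1$.
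  A vertex of $Z$ kills $u_0$ and $x_0$, which are the only right nodes of weight $0$.
  The opponent, say player $s$, then chooses $g_{\bar s}$.
  The node $x_1$ is still alive, and its alive neighbors are all right nodes.
  So some right node will be chosen, and it has weight $1$.
  The score is $\bar s + 1 \equiv s$.

  (b) After $c_s$, the alive right nodes are exactly those of $Y$.
  The score is $s$ if one of them is ever chosen, and $\bar s$ otherwise.
  If $s$ moves next, he chooses one and wins.
  If $\bar s$ moves next, she wins exactly when she can kill all of $Y$ with a single move outside $L \cup R$.
  The choice of $c_s$ has not killed any vertex outside $L \cup R$.
\end{proof}

For $U \subseteq D$, let $G_U$ be the position in which the chosen vertices are the $f_e$ with $e \notin U$.
It is open, and all nodes are alive in it.

\begin{lemma}\label{lem:race}
  Let $U \subseteq D$, and let $p$ be the player to move in $G_U$.
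  \begin{itemize}
    \item[(a)] Every move other than a vertex $f_e$ or a query $q_{h,p}$ loses.
    \item[(b)] If $b_h(U) \ge 1$, then $q_{h,p}$ wins if and only if $a_h(U) \le b_h(U)$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (a) By Lemma~\ref{lem:open}(a), it remains to consider the left nodes, the queries $q_{h,\bar p}$, and $\rho$.
  After a left node, the opponent fixes the score with $u_0$ or $u_1$.
  After $q_{h,\bar p}$, the opponent chooses $t_{\bar p}$.
  No right node survives these two moves, so the score is $\bar p$.
  After $\rho$, the nodes $u_0, u_1$ are dead and all nodes $y_{\bar p,\omega}$ are alive.
  No query is adjacent to all of them, since addresses are non-empty, and no $z \in Z$ is, since $B_z \neq \Omega$.
  By Lemma~\ref{lem:open}(b), the opponent wins with $c_{\bar p}$.

  (b) Suppose that $p$ has chosen $q = q_{h,p}$.
  Put $\lambda_p = (h,\inn)$ and $\lambda_{\bar p} = (h,\out)$.
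  A {\em target} of player $s$ is a card $e$ that carries $\lambda_s$ and for which $f_e$ has not been chosen.
  Initially, $p$ has $a = a_h(U)$ targets and $\bar p$ has $b = b_h(U)$ targets.
  No card is a target of both.
  A {\em pass} is a move that chooses a vertex $f_e$ or the second vertex of a chosen node.

  Consider any position reached after $q$ by passes and possibly by choosing $\rho$.
  It is open, the nodes $u_0$, $u_1$, and $t_{\bar p}$ are dead, and all queries other than $q$ are alive.
  The node $v_{i,s}$ is alive if and only if $s = \beta_i(q)$, and $y_{s,\omega}$ is alive if and only if $\omega \in A_{\lambda_s}$.
  Apart from passes, $\rho$, and the losing moves of Lemma~\ref{lem:open}(a), the available moves are the following.
  \begin{enumerate}
    \item {\em A query $q' \neq q$ loses.}
    Take $i$ with $\beta_i(q') \neq \beta_i(q)$.
    Both $v_{i,0}$ and $v_{i,1}$ are now dead.
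    The opponent, say $s$, chooses $m_{i,s}$.
    No right node survives, and the score is $s$.
    \item {\em A node $m_{i,s}$ loses.}
    The only right node that survives it is $v_{i,\beta_i(q)}$.
    The opponent can choose this node, which makes the score $\bar s$.
    The opponent can also kill it by a query $q'$ with $\beta_i(q') \neq \beta_i(q)$, which makes the score $s$.
    \item {\em The node $c_s$ wins if and only if it is chosen by player $s$ and $s$ has no target.}
    We apply Lemma~\ref{lem:open}(b) with $Y = \{y_{s,\omega} : \omega \in A_{\lambda_s}\}$.
    By A1, no query is adjacent to all of $Y$.
    By A2, some alive vertex of $Z$ is adjacent to all of $Y$ if and only if $s$ has a target.
    No other vertex outside $L \cup R$ has a neighbor in $Y$.
    \item {\em The node $t_p$ is alive until $\rho$ is chosen, and if either player chooses it, then $p$ wins.}
    Indeed, no right node survives it.
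  \end{enumerate}

  Immediately after $q$, player $\bar p$ is to move and has $b \ge 1$ targets.
  A pass loses to the answer $t_p$.
  By the list above, every other move except $\rho$ loses too.
  So the winner is the winner of the position after $\rho$, in which $p$ is to move.

  From then on, a player who has no target at the start of a turn wins.
  A player who has a target loses by any move other than a pass.
  A pass removes at most one target, and a player can remove one of his own targets without changing those of the opponent.

  If $a \le b$, let $p$ remove one of his targets in every turn.
  He has none left at the start of his turn number $a+1$, or earlier.
  At the start of each of her first $a$ turns, $\bar p$ has at least $b - (a-1) \ge 1$ targets.
  So $p$ wins.
  If $a > b$, let $\bar p$ follow this strategy.
  She has no target at the start of her turn number $b+1$, or earlier.
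  At the start of each of his first $b+1$ turns, $p$ has at least $a - b \ge 1$ targets.
  So $\bar p$ wins.
\end{proof}

\begin{lemma}\label{lem:equiv}
  The first player wins Node Kayles on $G$ if and only if the first player wins the card game.
\end{lemma}

\begin{proof}
  Let $U$ be the set of unused cards at some moment of a play of the card game.
  We show by induction on $|U|$ that the player $p$ to move in $G_U$ wins if and only if the player to move at that moment wins the card game.

  By~\eqref{eq:balance}, we have $a_h(U) > b_h(U) \ge 1$ for all $h$.
  By Lemma~\ref{lem:race}, every move other than a vertex $f_e$ with $e \in U$ loses.
  Choosing $f_e$ leads to $G_{U'}$, where $U' = U \setminus \{e\}$.
  If $e$ is not a legal move of the card game, then some $h \in \inn(e)$ is empty.
  Then $a_h(U') = b_h(U') \ge 1$ by~\eqref{eq:balance}, and the opponent wins with $q_{h,\bar p}$.
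  If $e$ is legal, then by induction $f_e$ wins if and only if $e$ wins in the card game.
\end{proof}

It remains to choose the address system.

\begin{theorem}\label{thm:cards}
  Given a card game of width at most $w$, where $w \ge 3$, we can construct in polynomial time a graph $G$ with the same winner and a vertex set $M$, of whichever of the following forms we wish:
  \begin{itemize}
    \item[(a)] $|M| = O(|H|)$, and $G - M$ is an induced subgraph of a matching;
    \item[(b)] $|M| = O(|H|)$, and $G - M$ is an induced subgraph of a thin spider;
    \item[(c)] $|M| = O(\log |H|)$, and every component of $G - M$ is a clique with at most $w+1$ vertices.
  \end{itemize}
  In each case $G$ has at least $|D|$ vertices.
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:balance}, and then the construction above.
  The winner is preserved by Lemma~\ref{lem:equiv}.
  Let $M$ consist of the vertices of $L$, $R$, and $\rho$, so that $|M| = O(|\Omega| + \ell)$.
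  The vertices of the queries are isolated in $G - M$.

  For (a) and (b), let $\Omega$ consist of all labels and one more element $*$, and let $A_\lambda = \{*,\lambda\}$.
  Let $Z_e$ have a single vertex $z$, where $B_z$ consists of $*$ and the labels carried by $e$.
  This is a proper subset of $\Omega$, since no card carries both labels of a heap.
  Make $Z$ an independent set for (a) and a clique for (b).
  Then $G - M$ is a matching or a thin spider together with isolated vertices, which is an induced subgraph of a larger matching or thin spider.

  For (c), identify the $2|H|$ labels with distinct binary strings of length $\ell$.
  Let $\Omega = \{*\} \cup (\{1,\ldots,\ell\} \times \{0,1\})$ and $A_\lambda = \{*\} \cup \{(i,\lambda_i) : 1 \le i \le \ell\}$.
  For each label $\lambda$ carried by $e$, let $Z_e$ have a vertex $z$ with $B_z = A_\lambda$.
  Condition A2 holds because no address contains another.
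  Add no edges between different sets $Z_e$.
\end{proof}

%=====================================================
\section{Turing Machines and Card Games}\label{sec:machines}

We now simulate a machine by a card game with very few heaps.
The heaps will hold only the control state, and the tape will be stored in the supply of cards.
We use an intermediate game.

\begin{definition}
  A {\em pile game} between Alice and Bob has a finite set of {\em states}, each owned by one of the players, a finite set of {\em piles} of items, and a partial function $\Delta$ that maps a state and a pile to a state.
  It starts in a given state of Alice.
  In state $\sigma$, the owner of $\sigma$ takes one item from a non-empty pile $\pi$ for which $\Delta(\sigma,\pi)$ is defined, and the state becomes $\Delta(\sigma,\pi)$.
  An owner who cannot do so loses.
  The {\em order} of the game is the total number of states and piles, and its {\em volume} is the initial number of items.
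\end{definition}

\begin{lemma}\label{lem:piles}
  Consider a pile game of order $N$ and volume $J \ge 1$, and let $c \ge 1$ and $d \ge 2$ be integers with $d^c \ge N$.
  In time polynomial in $N$, $J$, $c$, and $d$, we can construct a card game with $3cd+2$ heaps, width at most $3c+1$, and at least $J$ cards, whose first player wins if and only if Alice wins.
\end{lemma}

\begin{proof}
  There are two heaps $\ready$ and $\wait$, and three {\em registers} $0,1,2$.
  Each register has one heap for every pair of a position in $\{1,\ldots,c\}$ and a digit in $\{0,\ldots,d-1\}$.
  Give the states and piles distinct names of $c$ digits, and let $[\xi]_j$ be the set of $c$ heaps of register $j$ that spells the name of $\xi$.
  Initially there is one token on $\ready$ and on each heap of $[\sigma_0]_0$, where $\sigma_0$ is the initial state.
  The cards are as follows.
  \begin{itemize}
    \item For each item of each pile $\pi$, there is a {\em take} card $\{\ready\} \to [\pi]_2$.
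    \item For each state $\sigma$, pile $\pi$, and $j \in \{0,1\}$, there are $J$ copies of a {\em step} card $[\sigma]_j \cup [\pi]_2 \to O$.
    If $\Delta(\sigma,\pi)$ is undefined, then $O = \emptyset$.
    If $\Delta(\sigma,\pi) = \sigma'$, then $O = [\sigma']_{1-j} \cup \{\ready\}$ when $\sigma$ and $\sigma'$ have the same owner, and $O = [\sigma']_{1-j} \cup \{\wait\}$ otherwise.
    \item There are $J$ copies of the {\em tick} card $\{\wait\} \to \{\ready\}$.
  \end{itemize}

  Suppose that there is one token on each heap of $[\sigma]_j \cup \{\ready\}$, that there are no other tokens, and that the owner of $\sigma$ is to move.
  The legal moves are the take cards of the non-empty piles.
  After a take card for $\pi$, the opponent's only move is a step card for $(\sigma,\pi,j)$.
  If $\Delta(\sigma,\pi)$ is undefined, no token remains, and the owner of $\sigma$ loses.
  Otherwise, the step card is followed by a forced tick card exactly when the owner changes.
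  We are then in the same situation for the state $\Delta(\sigma,\pi)$.
  Each such round uses one of the $J$ take cards, so step and tick cards never run out when needed.
  Hence the two games have the same winner.
\end{proof}

For an alternating machine $\MM$, a {\em bounded instance} is a triple $(\alpha,S,T)$ such that $S \ge |\alpha|$, $T \ge 1$, and every computation of $\MM$ on the input $\alpha$ halts within $T$ steps and stays in the first $S$ cells.

\begin{lemma}\label{lem:machine}
  For every alternating machine $\MM$, there is a constant $a$ with the following property.
  Given a bounded instance $(\alpha,S,T)$ and an integer $r \ge 1$, we can construct a pile game of order at most $ar$ and volume between $r$ and $arT2^{aS/r}$, which Alice wins if and only if $\MM$ accepts $\alpha$.
  The time is polynomial in $arT2^{aS/r}$.
\end{lemma}

\begin{proof}
  We first simulate $\MM$ by a program with non-negative counters.
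  An instruction increments a counter, decrements a counter known to be positive, branches on whether a counter is zero, lets a specified player choose between two continuations, or halts and names a winner.

  Identify the tape symbols, including the blank, with $1,\ldots,\gamma-1$.
  Cover the first $S$ cells by $r$ consecutive blocks of $b = \lceil S/r \rceil$ cells.
  Each block is stored in two stacks: one for its cells to the left of the head, and one for its other cells, with the cell nearest to the head on top.
  A stack is a counter read in base $\gamma$, whose top is the least significant digit.
  It is empty exactly when the counter is zero.
  A push or a pop is a multiplication or a division with remainder by $\gamma$.
  With one scratch counter, it takes a routine of constant length and $O(\gamma^b)$ executed instructions.

  For each state of $\MM$ and each block, the program has a routine of constant length that simulates one step with the head in that block.
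  The routine uses a constant number of pushes, pops, and emptiness tests on this block and its neighbors; an empty stack signals that the head crosses a block boundary.
  Alice resolves existential choices and Bob universal ones, and Alice is named the winner upon acceptance.
  The counters initially encode $\alpha$ followed by blanks, and the program begins with a dummy choice of Alice.
  It has $O(r)$ instructions and $2r+1$ counters.
  For some $T' = O(T\gamma^b)$, all initial values are at most $T'$, and every run executes at most $T'$ instructions.

  We turn the program into a pile game with a constant number of states per instruction.
  A counter $x$ with initial value $x_0$ gets a pile $x^+$ of $T'$ items and a pile $x^-$ of $T' + x_0$ items.
  An increment is a state whose only transition takes from $x^+$, and a decrement is a state whose only transition takes from $x^-$.
  So the value of $x$ is always $|x^-| - |x^+|$.
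  Binary choices are made by taking from one of two further piles of $2T'$ items.
  A halting instruction is a state of the loser with no transition.

  At a zero test of $x$, Alice announces whether $x = 0$, and Bob accepts or disputes.
  If he accepts, the program continues according to the announcement.
  If he disputes, the game enters a cycle of two states.
  In the first, the player who maintains that $x > 0$ must take from $x^-$.
  In the second, the other player must take from $x^+$.
  The former player wins if and only if $|x^-| > |x^+|$, that is, $x > 0$.
  So a false announcement loses, and disputing a true one loses.
  Outside these cycles, no pile is empty when it is needed.
  Hence the pile game has the same winner as the program.
  Its order is $O(r)$ and its volume is $O(rT')$ and at least $r$.
\end{proof}

\begin{theorem}\label{thm:reduction}
  Let $\CC$ be a hereditary class of unbounded corona number, and let $\MM$ be an alternating machine.
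  There is a constant $a$ with the following property.
  Given a bounded instance $(\alpha,S,T)$ and an integer $r \ge 4$, we can construct graphs $G_1$, $G_2$, and $G_3$, each with at least $r$ vertices, such that
  \[
    \dist_\CC(G_1) \le a \log r, \qquad \vi(G_2) \le a\sqrt{\log r}, \qquad \cvd(G_3) \le a \log\log r,
  \]
  and on each of them the first player wins if and only if $\MM$ accepts $\alpha$.
  The construction takes $(arT2^{aS/r})^{O(1)}$ time, where the exponent is an absolute constant.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:machine} gives a pile game of order $N = O(r)$.
  Apply Lemma~\ref{lem:piles} with $d = 2$ and $c = \lceil \log N \rceil$.
  The card game has $O(\log r)$ heaps.
  Since $\CC$ contains all matchings or all thin spiders, part (a) or (b) of Theorem~\ref{thm:cards} gives $G_1$.
  Part (c) gives $G_3$.

  For $G_2$, take $c = \lceil \sqrt{\log N} \rceil$ and $d = 2^c$ instead.
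  Both the width and the logarithm of the number of heaps are then $O(\sqrt{\log r})$, and we use part (c) again.
\end{proof}

%=====================================================
\section{Dichotomy for Deletion Distances}\label{sec:dichotomy}

We first record what Theorem~\ref{thm:reduction} gives when $r$ is a constant.

\begin{lemma}\label{lem:exponent}
  Assume LS, and let $\CC$ be a hereditary class of unbounded corona number.
  There is $\varepsilon > 0$ such that, for every sufficiently large fixed $k$, {\sc Node Kayles} cannot be solved
  \begin{itemize}
    \item in $O(n^{2^{\varepsilon k}})$ time on graphs with $\dist_\CC(G) \le k$,
    \item in $O(n^{2^{\varepsilon k^2}})$ time on graphs with $\vi(G) \le k$, or
    \item in $O(n^{2^{2^{\varepsilon k}}})$ time on graphs with $\cvd(G) \le k$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Take $\delta$ and a language as in LS.
  The language is accepted by an alternating machine with $S = O(m)$ and $T = m^{O(1)}$.
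  For fixed $r$, the construction of Theorem~\ref{thm:reduction} takes $m^{O(1)}2^{a'm/r}$ time, where $a'$ does not depend on $r$.
  This also bounds the number of vertices.

  Let $\eta = \delta/(2a')$ and $r \ge \max(4, 1/\eta)$.
  Suppose that, for one $i \in \{1,2,3\}$, the graphs $G_i$ produced with this $r$ can be solved in $O(n^{\eta r})$ time.
  Then the language can be decided in $m^{O(1)}2^{\delta m/2}$ time, a contradiction.
  For large $k$, we may take $r = \lfloor 2^{k/a} \rfloor$, $r = \lfloor 2^{(k/a)^2} \rfloor$, and $r = \lfloor 2^{2^{k/a}} \rfloor$ in the three cases.
  The lemma follows for any sufficiently small $\varepsilon$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:dichotomy}
  Let $\CC$ be a hereditary class, and let $k = \dist_\CC(G)$.
  If $\CC$ misses some matching and some thin spider, then $\kappa(G) \le 3^k n^{O(1)}$ and {\sc Node Kayles} can be solved in $3^k n^{O(1)}$ time, where the exponents depend only on $\CC$.
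  Otherwise, the following hold.
  \begin{itemize}
    \item[(a)] There are graphs with $k \le 1$ and $\kappa(G) = 2^{\Omega(n)}$.
    \item[(b)] {\sc Node Kayles} is PSPACE-hard on graphs with $k = O(\log n)$. So it has no $2^{O(k)}n^{O(1)}$-time algorithm unless ${\rm P} = {\rm PSPACE}$.
    \item[(c)] Under LS, it has no $f(k)\,n^{2^{o(k)}}$-time algorithm for any function $f$. In particular, it is not fixed-parameter tractable.
    \item[(d)] Under ETH, it has no $2^{2^{2^{o(k)}}} n^{2^{o(k)}}$-time algorithm.
  \end{itemize}
\end{theorem}

\begin{proof}
  In the first case, $\CC$ has bounded corona number, and we apply Theorem~\ref{thm:ub} and Lemma~\ref{lem:K-set}.
  In the second case, (a) is Lemma~\ref{lem:many}, and (c) follows from Lemma~\ref{lem:exponent}.

  For (b), take an alternating machine that accepts a PSPACE-complete language in polynomial time.
  Apply Theorem~\ref{thm:reduction} with $r = S = T$, a sufficiently large polynomial in the input length.
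  The construction takes polynomial time, and $k \le a \log r \le a \log n$.

  For (d), consider 3-SAT with a total of $v$ variables and clauses.
  A machine can guess and check an assignment with $S = O(v \log v)$ and $T = v^{O(1)}$.
  With $r = \lceil \log^2 v \rceil$, we obtain in $2^{O(v/\log v)}$ time a graph with $k = O(\log\log v)$.
  Since $2^{o(k)} = (\log v)^{o(1)}$, the stated running time is $2^{o(v)}$.
\end{proof}

Treedepth, treewidth, and the feedback vertex set number are at most $\mu(G)+2$.
So the lower bounds (b)--(d) hold for these parameters as well.

%=====================================================
\section{Vertex Integrity and Cluster Vertex Deletion}\label{sec:tight}

For three parameters, the bounds of Lemma~\ref{lem:exponent} are matched by the routine method of identifying equivalent positions, as used for example in~\cite{HKOY24}.

\begin{theorem}\label{thm:tight}
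  For $k \ge 1$, {\sc Node Kayles} can be solved in time
  \[
    n^{2^{O(k)}} \text{ if } \mu(G) \le k, \qquad
    n^{2^{O(k^2)}} \text{ if } \vi(G) \le k, \qquad
    n^{2^{2^{O(k)}}} \text{ if } \cvd(G) \le k.
  \]
  Under LS, none of the three occurrences of $O$ can be replaced by $o$, even if an arbitrary factor $f(k)$ is allowed.
  Unconditionally, the problem is PSPACE-hard under each of the restrictions $\mu(G) = O(\log n)$, $\vi(G) = O(\sqrt{\log n})$, and $\cvd(G) = O(\log\log n)$.
\end{theorem}

\begin{proof}
  The lower bounds under LS are given by Lemma~\ref{lem:exponent}.
  PSPACE-hardness follows as in Theorem~\ref{thm:dichotomy}(b), using $G_1$, $G_2$, and $G_3$.

  For the algorithms, first find a set $M$ of at most $k$ vertices such that the components of $G - M$ have at most two vertices, have at most $k$ vertices, or are cliques, respectively.
  This takes $(k+2)^k n^{O(1)}$ time, by branching on a connected set of $3$ vertices, a connected set of $k+1$ vertices, or an induced path on $3$ vertices.

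  Consider a position and a component $Q$ of its alive part outside $M$.
  In the first two cases, the {\em type} of $Q$ is the isomorphism class of $G[Q]$ with every vertex marked by its neighborhood in $M$.
  In the third case, it is the set of neighborhoods in $M$ of the vertices of $Q$.
  The number $\theta$ of types is $2^{O(k)}$, $2^{O(k^2)}$, or at most $2^{2^k}$, respectively.
  The {\em description} of a position consists of the graph $G[M]$, the alive part of $M$, and the number of components of each type.

  The descriptions of the positions reachable in one move can be computed from the current description.
  This is clear in the first two cases.
  In the third case, a move in a clique removes that clique and one of the neighborhoods in its type.
  A move at $v \in M$ updates the alive part of $M$ and removes from each type the neighborhoods that contain $v$; a clique disappears if its type becomes empty.
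  Dynamic programming over the at most $2^k(n+1)^\theta$ descriptions gives the stated bounds.
\end{proof}

For fixed $k$, a description has only $O(\log n)$ bits.
As a consequence, the existence of algorithms with a fixed exponent is equivalent to a statement about linear space.

\begin{theorem}\label{thm:necessary}
  For each of the parameters $\mu$, $\vi$, and $\cvd$, the following are equivalent.
  \begin{itemize}
    \item[(i)] There is a constant $c$ such that, for every fixed $k$, {\sc Node Kayles} can be solved in $O(n^c)$ time on graphs with parameter at most $k$.
    \item[(ii)] There is a constant $c'$ such that, for every $\varepsilon > 0$, every language accepted by an alternating machine in $O(m)$ space and $O(2^{\varepsilon m})$ time can be decided deterministically in $O(2^{c'\varepsilon m})$ time.
  \end{itemize}
\end{theorem}

\begin{proof}
  Assume (i), and consider a machine as in (ii).
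  Apply Theorem~\ref{thm:reduction} with a constant $r$ so large that $aS/r \le \varepsilon m$.
  In $2^{O(\varepsilon m)}$ time, with an absolute constant in the exponent, we obtain a graph whose parameter is bounded by a constant.
  Solving it by (i) gives (ii).

  Assume (ii), and fix $k$.
  There is a constant $K$, depending on $k$, such that for every $j \ge 1$ the descriptions with all counts below $2^j$ can be written with exactly $m = Kj$ bits.
  A play from such a description has $O(2^j)$ moves.
  An alternating machine can thus decide the winner by updating the description, in $O(m)$ space and $2^j m^{O(1)} = O(2^{2m/K})$ time.
  By (ii) with $\varepsilon = 2/K$, the winner can be found in $O(2^{2c'j})$ time.
  Given a graph, we compute its description as in the proof of Theorem~\ref{thm:tight}, in polynomial time with an exponent independent of $k$, and take $j = \lceil \log(n+1) \rceil$.
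  The remaining work takes $O(n^{2c'})$ time, which gives (i).
\end{proof}

Statement (ii) contradicts LS.
Its negation is the weakest assumption under which (i) can be ruled out.

%=====================================================
\section{Concluding Remarks}\label{sec:concl}

We have classified the deletion distances to hereditary classes as parameters of {\sc Node Kayles}.
Matchings and thin spiders are the only obstructions.
When the class has bounded corona number, the algorithm of~\cite{BKT15} runs in $3^k n^{O(1)}$ time.
Otherwise, no algorithm runs in $2^{O(k)}n^{O(1)}$ time unless ${\rm P} = {\rm PSPACE}$, and none runs in $f(k)n^{O(1)}$ time under LS.

The dichotomy also explains a feature of the result for modular-width in~\cite{Kob20}.
Under LS, a parameter that is bounded on matchings can give fixed-parameter tractability only if it is unbounded on the graphs obtained from matchings by adding some fixed number of vertices.
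Modular-width is indeed unbounded after adding a single vertex, as the graphs of Lemma~\ref{lem:many} show.

Our reductions say nothing about graphs that lie in $\CC$ itself, and in particular nothing about trees.
A natural next question is which classes on the hard side allow polynomial time for every fixed $k$; Theorem~\ref{thm:tight} shows that disjoint unions of cliques do.
We also leave open whether ETH alone implies the failure of statement (ii) of Theorem~\ref{thm:necessary}.

\end{document}
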